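# There Is No Most Expressive Edge-Based Pooling for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-based pooling lets a message-passing network distinguish graphs that the Weisfeiler-Leman (WL) test cannot. For message passing alone, one network attains the power of the whole class on graphs of a given size. We ask whether the same holds with permutation-invariant edge-based pooling, and show that it does not. We construct $2^{\Omega(n\log n)}$ pairs of $n$-node graphs such that each pair is distinguished by some network with one pooling layer, but no network of any depth distinguishes two of the pairs. This is tight up to the constant in the exponent. With unpooling, a single network still needs $2^{\Omega(\sqrt n)}$ pooling layers. Deciding whether some network distinguishes two given graphs is NP-complete when WL color classes have size at most three, and polynomial when they have size at most two. In contrast, a soft form of contraction with generic weights simulates all these networks at once, at the price of not shrinking the graph.

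## 1 Introduction

The expressivity of message-passing neural networks (MPNNs) has a simple description. Some MPNN distinguishes two graphs exactly when the WL test does (Morris et al., 2019; Xu et al., 2019). One MPNN does so for all such pairs of a given size, and with suitable activations almost every choice of parameters works (Amir et al., 2023). There is therefore no need to distinguish between what the architecture can do and what one model can do.

Pooling has recently entered this theory. Bianchi & Lachi (2023) give conditions under which it preserves expressivity. Lachi et al. (2025) show that it can increase expressivity, even if it merely contracts edges chosen from the features of their endpoints, as ClusterPool does (Snelleman et al., 2024). Such a layer takes linear time and shrinks the graph. They leave an upper bound in the WL hierarchy open. Later work gains further power by processing the pooled subgraphs (Sbicego et al., 2026) or by tracking an invariant along edge contractions (Limbeck et al., 2026). Contraction of color classes is also an operation of Deep Weisfeiler Leman (Grohe et al., 2021), a much stronger model that may enlarge the graph.

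These results show that well-chosen contractions reveal differences between graphs. A contraction also destroys information, so a choice that helps on one pair may do harm on another. This suggests a question that we have not seen raised: **can the gains of edge-based pooling be collected in one network?**

We answer it negatively and determine the size of the failure. Matching the whole class on $n$-node graphs takes an ensemble of $2^{\Theta(n\log n)}$ networks (Section 3). A superpolynomial lower bound survives the addition of unpooling. Unless P = NP, the class also has no efficient counterpart of the WL test (Section 4). Hardness is known for $k$-WL equivalence when $k$ is part of the input (OpenAI, 2026), but here it arises between two fixed polynomial-time tests: we show that the class is dominated by a soft contraction operator, which in turn is strictly weaker than 3-WL (Section 5).

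## 2 Preliminaries

A graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf H)$ is finite, simple and undirected. Input features $h_v$ come from a fixed countable set, and a graph is *featureless* if all nodes carry the same fixed feature. We write $\{\!\{\cdot\}\!\}$ for multisets, $\mathcal N_v$ for the neighbors of $v$, and $\mathcal H$ for the multiset of all node features.

### 2.1 Expressivity of GNNs

The WL test repeatedly replaces each feature by an injective hash of that feature and the multiset of neighboring features. The *color classes* of a graph are the classes of the resulting stable partition. A graph invariant is *at least as expressive* as another if it distinguishes every pair that the other distinguishes.

Our graphs are built from named sets of nodes, called *blocks*. The following standard device makes the names available without input features.

**Definition 2.1** (Tagging). Consider a graph without isolated nodes that is partitioned into blocks $B_1,\dots,B_k$. To **tag** it, add a path $r_1\cdots r_k$, join $r_i$ to all nodes of $B_i$, attach a leaf to each $r_i$, and attach a second leaf to $r_1$. Every new node forms its own block.

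The tagged graph is connected, and an MPNN can compute the block of every original node. It recognizes the leaves by their degree, then the tags, then $r_1$, then each $r_i$ by its distance from $r_1$ along the path, and finally $B_i$. Further leaves at $r_1$ can be used as padding.

### 2.2 Pooling in GNNs

We use the select-reduce-connect description of Grattarola et al. (2022), with the connect function M-CON of Lachi et al. (2025).

**Definition 2.2** (Network). A **network** is a finite sequence of layers of two types.

- A **message-passing layer** sets $h_v'=\mathrm{UPD}(h_v,\{\!\{h_u:u\in\mathcal N_v\}\!\},\mathcal H)$.
- A **pooling layer** *selects* each edge $uv$ with $\kappa(\{h_u,h_v\},\mathcal H)=1$. SEL makes each connected component $C$ of the selected edges a supernode, including components with one node. RED sets $h'_C=f(\{\!\{h_v:v\in C\}\!\},\mathcal H)$. M-CON joins two distinct supernodes if some edge runs between them.

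A **U-network** may also contain **unpooling layers**, in the spirit of Gao & Ji (2019). Such a layer undoes the latest pooling layer not yet undone. Each restored node receives a function of its former feature, the current feature of its supernode, and $\mathcal H$.

All functions are arbitrary and may differ between layers, so our lower bounds do not depend on width, precision or training. Omitting self-loops loses nothing: a supernode contains an edge exactly when it contains at least two input nodes, which its feature can record.

The *state* after $t$ layers consists of the partition of the input nodes into supernodes and the map $g_t$ that sends each input node to the feature of its supernode. The *current graph* is the quotient of the input by this partition, and $\mathcal H_t$ is its multiset of features. The parts are the components of an edge set $F_t\subseteq\mathcal E$. Initially $F_0=\emptyset$, a pooling layer adds all edges $uv$ with $\kappa(\{g_t(u),g_t(v)\},\mathcal H_t)=1$, and an unpooling layer restores an earlier value. Every isomorphism between inputs maps states to states.

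**Definition 2.3** (Separable). A network or U-network with $T$ layers **separates** two graphs if their *traces* $(\mathcal H_0,\dots,\mathcal H_T)$ differ. A pair is **separable** if some network separates it.

The trace determines every readout of these multisets, including readouts that combine several levels.

## 3 Edge-Based Pooling Has No Most Expressive Network

Our construction hides a perfect matching between blocks. Contracting a matched pair reveals a value that message passing cannot see. Any other contraction at an untouched block erases that value. A chain in the style of Cai et al. (1992) ensures that all the values are needed.

**Definition 3.1** (Lock graphs). Let $K$ be a graph on $\{1,\dots,m\}$ with $m$ even, let $M$ be a matching of $K$, and let $b\in\mathbb Z_3$. The featureless graph $\mathcal G_M^b$ has blocks $A_i=\mathbb Z_3\times\mathbb Z_6$ and $P_i=\mathbb Z_3\times\mathbb Z_3$ for $1\le i\le m$, and two singleton blocks $\alpha,\omega$. It has the following edges and is then tagged.

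- **Decoys.** For $ij\in E(K)\setminus M$, join $(x,s)\in A_i$ to $(x',s')\in A_j$ if $s=s'$.
- **Keys.** For $ij\in M$, join $(x,s)\in A_i$ to $(x',s')\in A_j$ if either $x=x'=0$ and $s'-s\in\{0,\pm1\}$, or $x=x'\neq0$ and $s'-s\in\{0,\pm2\}$.
- **Links.** Join $(x,s)\in A_i$ to $(y,z)\in P_i$ if $x\ne z-y$.
- **Chain.** Join $(y,z)\in P_i$ to $(y',z')\in P_{i+1}$ if $z=y'$. Join $\alpha$ to all $(0,z)\in P_1$ and $\omega$ to all $(y,b)\in P_m$.

These graphs share one set of $31m+7$ nodes. Both a decoy and a key form a 3-regular bipartite graph between their two blocks.

We use two symmetries. The map $\tau$ that adds $1$ to $s$ in every $A_i$ is an automorphism. The map $\varphi_i$ adds $1$ to $x$ in $A_i$, to $z$ in $P_i$, and to both coordinates in every $P_k$ with $k>i$. It fixes all other nodes. It sends the edges of $\mathcal G^b_M$ to those of $\mathcal G_M^{b+1}$, except for the key edges at $A_i$. In particular,

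$$\varphi_i:\mathcal G_M^b\to\mathcal G_M^{b+1}\ \text{ is an isomorphism whenever $M$ does not cover $i$.}\tag{1}$$

**Theorem 3.2.** *Consider the pairs $(\mathcal G_M^0,\mathcal G_M^1)$, where $M$ ranges over the perfect matchings of $K$. Each pair is separated by a network with one pooling layer. No network separates more than one of them.*

*Proof.* For the first statement, compute the blocks, select the keys of $M$, and let RED be injective. Each key yields one supernode of size 12, formed by its nodes with $x=0$, and four supernodes of size 6. A node $(y,z)\in P_i$ satisfies $y=z$ exactly when it has no neighbor of size 12. Among the nodes with $y=z$, only $(0,0)\in P_1$ is adjacent to $\alpha$, and only $(0,0)$ in $P_{i+1}$ is adjacent to $(0,0)\in P_i$. Message passing therefore identifies $(0,0)\in P_m$, which is adjacent to $\omega$ exactly when $b=0$.

For the second statement, fix a network with $T$ layers. Let $\mathcal M$ be the set of perfect matchings whose pairs it separates, and assume $\mathcal M\ne\emptyset$. We construct matchings $\emptyset=Q_0\subseteq Q_1\subseteq\cdots$ with three properties:

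(a) Every $M\in\mathcal M$ contains $Q_t$.

(b) For every matching $M\supseteq Q_t$ and every $b$, the states on $\mathcal G_M^b$ and $\mathcal G_{Q_t}^b$ coincide at times $0,\dots,t$.

(c) In these states, all nodes of $A_i$ are singleton supernodes whenever $Q_t$ does not cover $i$.

These hold for $t=0$. If $Q_t$ is perfect, then (a) gives $\mathcal M=\{Q_t\}$ and we are done. Otherwise, write $Q=Q_t$ and call the uncovered indices and their blocks $A_i$ *free*. By (b) and (1), the traces of $\mathcal G_M^0$ and $\mathcal G_M^1$ agree up to time $t$ for all $M\supseteq Q$. Since $\mathcal M\neq\emptyset$, we have $t<T$. It thus suffices to construct $Q_{t+1}$, as the process must then end at a perfect matching.

There are at least two free indices because $m$ is even. For distinct free $i,j$, the map $\psi=\varphi_j^{-1}\varphi_i$ is an automorphism of $\mathcal G_Q^b$ that adds $1$ to $x$ in $A_i$. Together, $\psi$ and $\tau$ act transitively on $A_i$, so $g_t$ is constant on each free block. By (b) and (1), these constants and $\mathcal H_t$ depend neither on $b$ nor on $M\supseteq Q$.

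Call an edge of the current graph *inner* if it joins two free blocks, and *outer* otherwise. The outer edges do not depend on $M\supseteq Q$. The inner edges between $A_i$ and $A_j$ form a 3-regular bipartite graph if $ij\in E(K)$, and there are none otherwise.

**Layer $t+1$ is a message-passing layer.** By these observations, the multiset of neighboring features of each supernode is independent of $M\supseteq Q$. We take $Q_{t+1}=Q$.

**Layer $t+1$ is a pooling layer.** The inner edges between two free blocks are either all selected or all unselected. Let $R\subseteq E(K)$ be the set of free pairs for which they are selected. Call a free index $i$ *exposed* if some selected outer edge has an end in $A_i$. Neither $R$ nor the set of exposed indices depends on $M\supseteq Q$ or, by (1), on $b$.

*Claim. Let $M\supseteq Q$ be perfect. If $i$ is exposed, or if $ij\in R\setminus M$ for some $j$, then $M\notin\mathcal M$.*

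We first show that, in the current graph of $\mathcal G_M^b$ and for all $x$ and $s$,

$$(x,s),(x+1,s)\in A_i\ \text{ are connected by selected edges other than the key edges at }A_i.\tag{2}$$

If $ij\in R\setminus M$, both nodes are joined to $(0,s)\in A_j$ by selected decoy edges.

If $i$ is exposed, some $(x,s)\in A_i$ has a selected outer edge to a supernode $Z$. Then $Z$ contains a neighbor $w$ of $(x,s)$ outside the free blocks. This neighbor lies in $P_i$, is the tag of $A_i$, or is joined to $A_i$ by a decoy. In each case, $w$ is also adjacent to $(x',s)$ for some $x'\ne x$. The edge from $(x',s)$ to $Z$ is selected as well, because $g_t$ is constant on $A_i$. The selected outer edges are the same as for $\mathcal G_Q^b$, so they are invariant under $\psi$ and $\tau$. Hence they connect $(x+c,s')$ to $(x'+c,s')$ for all $c$ and $s'$. Since $x'-x$ generates $\mathbb Z_3$, this proves (2).

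By (b) and (1), $\varphi_i$ maps the state on $\mathcal G_M^0$ to the state on $\mathcal G_M^1$. It preserves edges and their selection, apart from the key edges at $A_i$. Such an edge $uv$ with $u\in A_i$ is present in both graphs and is selected in both or in neither. Its image is $\varphi_i(u)v$. By (2), $uv$ and $\varphi_i(u)v$ coincide once the other selected edges have been contracted. Thus $\varphi_i$ induces a feature-preserving isomorphism between the two pooled graphs. The traces therefore agree at all later times too, which proves the claim.

Since $\mathcal M\ne\emptyset$, the claim shows that no index is exposed and that $R\subseteq M$ for all $M\in\mathcal M$. So $Q_{t+1}=Q\cup R$ is a matching and satisfies (a). For every matching $M\supseteq Q_{t+1}$, the layer selects the same edges, namely the same outer edges and the keys of $R$. This gives (b). No selected edge meets a block that remains free, which gives (c). $\square$

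If $K$ is a disjoint union of 4-cycles, the theorem gives $2^{\Omega(n)}$ mutually exclusive pairs of bounded degree. If $K$ is complete, it gives $2^{\Omega(n\log n)}$ pairs.

### 3.1 The Number of Networks Needed

The latter bound is optimal. To see this, we show that a short list of choices describes everything a network can usefully do on one pair.

**Definition 3.3** (Program). Fix $n$ and a total order on features. The *rank* of a feature is its position among the distinct elements of $\mathcal H$. A **program** is a sequence $R_1,\dots,R_k$ of nonempty sets of unordered pairs of ranks from $\{1,\dots,n\}$, with $\sum_i|R_i|\le 2n-2$. Its network consists of $k+1$ *phases* of $2n$ injective message-passing layers each, with a pooling layer between consecutive phases. The $i$-th pooling layer has an injective RED and selects the edges whose endpoint ranks form a pair in $R_i$.

**Lemma 3.4.** *If a network with $L$ pooling layers separates two $n$-node graphs, then so does a program with $k\le L$.*

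*Proof.* We build the program while following the given network $N$. We maintain that the program has just finished a phase, that it has the same partitions as $N$, and that one function maps its features to those of $N$ in both graphs. This holds initially, after the first phase.

If the program's two multisets of features differ, we stop. This happens at the latest when those of $N$ differ. Otherwise, the last phase has performed $2n$ WL rounds on the disjoint union of the two current graphs, which has at most $2n$ nodes. Equal features therefore imply equal multisets of neighboring features. A message-passing layer of $N$ thus preserves the invariant without any change to the program.

A pooling layer of $N$ selects edges according to a set of rank pairs that is common to both graphs. Choose an inclusion-minimal subset $R$ that yields the same components in both graphs. If $R$ is empty, the layer only transforms features and the invariant persists. Otherwise, append $R$ to the program. The invariant is restored because RED and the next phase are injective. By minimality, each pair in $R$, when added in turn, lowers the total number of components. That number starts at $2n$ and never falls below 2, so at most $2n-2$ pairs are appended overall. $\square$

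**Theorem 3.5.** *Let $E(n)$ be the least size of a set of networks such that every separable pair of $n$-node graphs is separated by one of them. For $n\geq 69$,*

$$\left\lfloor\frac{n-7}{62}\right\rfloor!\ \le\ E(n)\ \le\ (n+1)^{4n}.$$

*In particular, $E(n)=2^{\Theta(n\log n)}$.*

*Proof.* For the lower bound, apply Theorem 3.2 to the complete graph on $m=2\lfloor(n-7)/62\rfloor$ indices, which has at least $(m/2)!$ perfect matchings. Padding with leaves does not affect its proof.

For the upper bound, take all programs. Write a program as a word of rank pairs, marking the last pair of each $R_i$. The word has length at most $2n-2$ over $n(n+1)$ symbols, and there are at most $(n^2+n+1)^{2n-2}\le(n+1)^{4n}$ such words. $\square$

The same bounds govern random initialization. Under any distribution on networks, the separation probabilities of the pairs in Theorem 3.2 sum to at most one. A uniformly random program separates each separable pair with probability at least $(n+1)^{-4n}$. The best worst-case probability is therefore $2^{-\Theta(n\log n)}$, whereas it is one for MPNNs.

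## 4 Finding the Right Edges Is Hard

Theorem 3.2 relies on wrong contractions being irreversible. We now show that the right contraction is hard to find even if mistakes can be undone, or if both graphs are known in full. Both proofs use a variant of voltage graphs (Gross & Tucker, 1987).

**Definition 4.1** (Cyclic graph). Let $p$ be a prime. A **cyclic graph** is a featureless graph described by a *base graph* whose vertices are blocks. Each block is a copy of $\mathbb Z_p$ or a singleton. A base edge $uv$ between two copies of $\mathbb Z_p$ carries a nonempty set of *shifts* $D_{uv}=-D_{vu}\subseteq\mathbb Z_p$, and it joins $(u,x)$ to $(v,y)$ if $y-x\in D_{uv}$. A base edge at a singleton joins its two blocks completely.

Tagging preserves this form. The map $\rho:x\mapsto x+1$ is an automorphism. Hence $g_t$ is constant on blocks, and we may regard $F_t$ as a set of base edges.

Let $F$ be a set of base edges. Call the components of $F$ in the base graph *groups*, and contract all edges described by $F$. Every node has a neighbor in each adjacent block, so each supernode meets every block of its group $X$. Thus $\rho$ permutes the supernodes of $X$ transitively, and their number $\nu(X)$ is $1$ or $p$.

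We call $X$ *spread* if $\nu(X)=p$. This holds exactly when $X$ has no singleton block and there are offsets $o_u\in\mathbb Z_p$ with $D_{uv}=\{o_v-o_u\}$ for all $F$-edges in $X$. Its supernodes are then the sets $\{(u,x+o_u):u\in X\}$.

Let $\delta(X,Y)$ be the number of neighbors in $Y$ of a supernode of $X$. If $X$ or $Y$ is not spread, this is $\nu(Y)$ when the groups are distinct and joined by a base edge, and $0$ otherwise. If both are spread, then

$$\delta(X,Y)=\Big|\bigcup_{uv}\,(o_u+D_{uv}-o_v)\Big|,\tag{3}$$

where $uv$ ranges over the base edges with $u\in X$ and $v\in Y$, and $0$ is omitted from the union if $X=Y$. We call $(\nu,\delta)$ the *profile* of $F$.

**Lemma 4.2.** *Let $\mathcal G,\mathcal G'$ be cyclic graphs with the same blocks and base graph. Suppose that a U-network produces the sets $F_0,\dots,F_T$ on $\mathcal G$, and that each $F_t$ has the same profile in both graphs. Then it produces the same sets and the same trace on $\mathcal G'$.*

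*Proof.* We show by induction that $F_t$ and the features of all blocks agree in the two graphs. Features are constant on groups, so together with $\nu$ they determine $\mathcal H_t$. The result of a message-passing layer is then determined by $\delta$. For a pooling layer, the features and $\mathcal H_t$ determine $F_{t+1}$. A supernode of a new group $X'$ contains $\nu(X)/\nu(X')$ supernodes of each old group $X\subseteq X'$, which determines its feature. An unpooling layer restores an earlier set and combines features that already agree. $\square$

### 4.1 Unpooling Does Not Remove the Obstruction

A U-network can try many contractions and combine what it learns. In particular, it can simulate parallel pooling heads by running them one after another. It may nevertheless need exponentially many attempts.

**Theorem 4.3.** *For every $m\geq 1$, there are $2^m$ pairs of featureless graphs with $O(m^2)$ nodes and edges such that each pair is separated by a network with one pooling layer, while a U-network with $L$ pooling layers separates at most $L$ of the pairs.*

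*Proof.* Choose a prime $p$ with $m+3<p\le 2(m+3)$. For $\sigma\in\{0,1\}^m$ and $b\in\{0,1\}$, we define a tagged cyclic graph $\mathcal C_\sigma^b$. Its base contains a *chain* of $m$ four-cycles $a_{i-1}u_i^0a_iu_i^1$, called *diamonds*, and one further block $c$. The shifts are

$$D_{a_{i-1}u_i^k}=\{0\},\qquad D_{u_i^ka_i}=\{|k-\sigma_i|\},\qquad D_{a_0c}=\{0,1\},\qquad D_{a_mc}=\{1+b,\,2+b\}.$$

The diamonds are edge-disjoint and are the only cycles of the chain. Each has total shift $\pm1$. The $a_0$–$a_m$ paths in the chain correspond to words in $\{0,1\}^m$, and the total shift of a path is the Hamming distance of its word from $\sigma$.

We compute the profile of a set $F$. A group is spread exactly when it is $\{c\}$ or its $F$-edges form a tree in the chain. This does not depend on $\sigma$ or $b$. It remains to evaluate (3), which is symmetric in $X$ and $Y$.

**$X\ne Y$ are trees in the chain.** Any two base edges between them close a cycle with the tree paths, and this cycle is a diamond. Hence there are at most two such edges, and if there are two, their terms in (3) differ by $\pm1$. So $\delta(X,Y)$ is the number of these edges.

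**$X=Y$ is a tree in the chain.** Each base edge inside $X$ but outside $F$ closes a diamond and contributes $\{1,-1\}$. So $\delta(X,X)$ is $2$ if such an edge exists, and $0$ otherwise.

**$Y=\{c\}$.** If $X$ contains at most one of $a_0,a_m$, then $\delta(X,Y)=2|X\cap\{a_0,a_m\}|$. Otherwise, we say that $F$ *spells* the word of the tree path from $a_0$ to $a_m$. If this word has distance $d$ from $\sigma$, then

$$\delta(X,Y)=|\{0,1,d+1+b,d+2+b\}|.$$

Since $p>m+3$, this equals $3$ if $d=b=0$, and $4$ otherwise.

The profile of $F$ is thus the same in all these graphs, except in $\mathcal C_\sigma^0$ when $F$ spells $\sigma$. Contracting the path of $\sigma$ and counting neighbors in $c$ separates $\mathcal C_\sigma^0$ from $\mathcal C^1_\sigma$.

Now fix a U-network with $L$ pooling layers. By Lemma 4.2, it produces the same sets $F_t$ on all graphs $\mathcal C_\sigma^1$. At most $L$ distinct nonempty sets occur, and each spells at most one word. If none spells $\sigma$, Lemma 4.2 shows that $\mathcal C_\sigma^0$ and $\mathcal C_\sigma^1$ have the same trace. $\square$

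### 4.2 Separability Is NP-Complete

**Theorem 4.4.** *Deciding whether two graphs are separable is NP-complete. This remains true if the number of pooling layers is limited to any fixed $L\ge1$. Hardness holds for connected featureless graphs with maximum degree at most 12 and color classes of size at most three, and it also holds for separation by U-networks.*

*Proof.* For membership in NP, we use Lemma 3.4. Run the WL test on the disjoint union of the two graphs with integer color names, guess a set of color pairs, contract the corresponding edges, and repeat. Each supernode is colored by the multiset of its members' colors. Fewer than $2n$ repetitions are needed, and at most $L$ if a limit is imposed. Accept if the color counts of the two graphs ever differ. Every accepting run is realized by a network.

For hardness, take a CNF formula with $k$ variables and $l$ clauses, where each clause has at most three literals and each variable occurs at most three times. Satisfiability of such formulas is NP-complete (Tovey, 1984). We encode it by two mutually nonadjacent paths, an idea familiar from induced path problems (Bienstock, 1991). Let $p=3$. For $b\in\{0,1\}$, the tagged cyclic graph $\mathcal F^b$ has the following base edges.

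- **Variable chain.** There are blocks $a_0,\dots,a_k$. For each literal $\lambda$ of the $i$-th variable, a block $u_\lambda$ is joined to $a_{i-1}$ and $a_i$ with shift set $\{0\}$.
- **Clause chain.** There are blocks $c_0,\dots,c_l$. For each literal $\lambda$ in the $j$-th clause, a block $v_{j,\lambda}$ is joined to $c_{j-1}$ and $c_j$ with shift set $\{0\}$.
- **Masks.** Each $v_{j,\lambda}$ is joined to $u_{\neg\lambda}$ with shift set $\mathbb Z_3$.
- **Bridges.** We set $D_{a_0c_0}=\mathbb Z_3\setminus\{0\}$ and $D_{a_kc_l}=\mathbb Z_3\setminus\{b\}$.

The maximum degree is at most $2+9+1=12$. Because of the tags, color classes have size at most three.

An $a_0$–$a_k$ path in the variable chain chooses a truth assignment. A $c_0$–$c_l$ path in the clause chain chooses one literal from each clause. No mask joins the two paths exactly when all chosen clause literals are true.

**The formula is satisfiable.** Contract two such paths with no mask between them. They form spread groups $X,Y$, joined only by the two bridges. By (3), $\delta(X,Y)$ is $2$ for $b=0$ and $3$ for $b=1$. One more message-passing layer separates the graphs.

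**The formula is unsatisfiable.** Let $F$ be any set of base edges. A group is spread exactly when it lies within one of the two chains, and then all offsets may be taken to be $0$. This does not depend on $b$. The profile can therefore depend on $b$ only through spread groups $X\ni a_k$ and $Y\ni c_l$. If a mask joins them, then $\delta(X,Y)=3$ for both values of $b$. If no mask joins them, we cannot have both $a_0\in X$ and $c_0\in Y$, since paths in $X$ and $Y$ would give a satisfying assignment. Then $a_kc_l$ is the only base edge between them, and $\delta(X,Y)=2$ for both values of $b$. All profiles agree, so by Lemma 4.2 no U-network separates $\mathcal F^0$ and $\mathcal F^1$. $\square$

The size three is the exact threshold. The proof below is the switching argument for signed graphs (Zaslavsky, 1982).

**Proposition 4.5.** *Two graphs whose color classes have size at most two are separable if and only if they are not isomorphic. One pooling layer suffices, and separability is decidable in polynomial time.*

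*Proof.* We may assume that WL does not distinguish the graphs, so their color classes correspond. Corresponding classes induce the same subgraph. Two classes are joined not at all, completely, or by a perfect matching between two classes of size two, and the type is the same in both graphs.

Label each class of size two by $\mathbb Z_2$, so that each matching has a shift. Let $\Delta_e$ be the difference between the shifts of the matching $e$ in the two graphs. If $\Delta$ sums to zero on every cycle of matchings, there are values $o_u$ with $\Delta_{uv}=o_u+o_v$, and $(u,x)\mapsto(u,x+o_u)$ is an isomorphism. Otherwise, some cycle has total shift $0$ in one graph and $1$ in the other. Contracting it produces two supernodes in the first graph and one in the second. A spanning forest suffices to decide which case holds. $\square$

## 5 Soft Contraction Dominates All Edge-Based Pooling

The obstruction disappears if a layer does not have to decide which edges to contract. Contraction is known to be the limit of a diverging edge weight in the Laplacian (Bravo-Hermsdorff & Gunderson, 2019; Koke et al., 2026). We show that one generic choice of finite weights retains all these limits.

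**Definition 5.1** (Soft contraction). Let $w$ assign a positive weight to each unordered pair of features, and let $\mathbf L_w$ be the Laplacian in which the edge $uv$ has weight $w(\{h_u,h_v\})$. A **soft layer** uses $\mathrm{SEL}(\mathcal G)=\mathbf S=(\mathbf I+\mathbf L_w)^{-1}$, keeps the edge set, and sets

$$h_j'=f\big(\{\!\{(h_v,\mathbf S_{vj}):v\in\mathcal V\}\!\}\big)$$

with $f$ injective. The layer is **generic** if the weights of the feature pairs that can occur are algebraically independent over $\mathbb Q$.

Here $\mathbf S$ is the forest matrix of Chebotarev & Shamis (1997), and the reduce function is M-RED of Lachi et al. (2025). The update has the form of a spectral invariant GNN (Zhang et al., 2024), with weights that depend on the features. Only countably many feature pairs occur, so independent draws from a continuous distribution are generic with probability one.

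**Lemma 5.2.** *Fix generic weights and a set $R$ of feature pairs. In any graph, let $F$ be the set of edges whose feature pair lies in $R$. Then the number $\mathbf S_{vj}$ alone determines whether $v=j$, whether $v$ and $j$ lie in the same component of $F$, and whether they lie in distinct components joined by an edge.*

*Proof.* By Cramer's rule, $\mathbf S_{vj}$ is a quotient of integer polynomials in the weights, and the denominator is positive for all nonnegative weights. By algebraic independence, two entries with the same value, possibly from different graphs, are the same rational function. It suffices to read the three properties from this function.

At $w=0$, its value is $1$ if $v=j$ and $0$ otherwise. Next, give weight $a$ to the pairs in $R$ and weight $\varepsilon$ to the others. Then $\mathbf S(a,\varepsilon)=(\mathbf I+a\mathbf L+\varepsilon\mathbf L')^{-1}$, where $\mathbf L$ and $\mathbf L'$ are the Laplacians of $F$ and $\mathcal E\setminus F$. Let $\mathbf P$ be the orthogonal projection onto $\ker\mathbf L$. As $a\to\infty$,

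$$\mathbf S(a,0)\to\mathbf P,\qquad \partial_\varepsilon\mathbf S(a,0)=-\mathbf S(a,0)\,\mathbf L'\,\mathbf S(a,0)\to-\mathbf P\mathbf L'\mathbf P.$$

Let $C\ni v$ and $C'\ni j$ be components of $F$. The entry $\mathbf P_{vj}$ is $1/|C|$ if $C=C'$ and $0$ otherwise. If $C\ne C'$, then $(-\mathbf P\mathbf L'\mathbf P)_{vj}$ is the number of edges between $C$ and $C'$, divided by $|C||C'|$. $\square$

**Theorem 5.3.** *Any sequence of $T$ generic soft layers separates every pair of graphs that is separated by some U-network with $T$ layers.*

*Proof.* Fix a U-network. Let $n_t(v)$ be the number of input nodes in the supernode of $v$ at time $t$, and let $h_t(v)$ be the feature of $v$ after $t$ soft layers. We show by induction that $h_t(v)$ determines $g_s(v)$ and $n_s(v)$ for $s\le t$, and $\mathcal H_s$ for $s<t$, through functions that do not depend on the graph. The multiset of all $h_t(v)$ then also determines $\mathcal H_t$, by counting $g_t(v)$ with weight $1/n_t(v)$. At $t=T$, this proves the theorem.

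The case $t=0$ is clear. The feature $h_{t+1}(j)$ determines the multiset of pairs $(h_t(v),\mathbf S_{vj})$. It therefore determines $\mathcal H_0,\dots,\mathcal H_t$ and, by Lemma 5.2, $h_t(j)$. Given $\mathcal H_0,\dots,\mathcal H_t$, membership of an edge $uv$ in $F_{t+1}$ depends only on $\{h_t(u),h_t(v)\}$. So Lemma 5.2 tells us which pairs in the multiset come from the supernode of $j$ at time $t+1$, and which come from adjacent supernodes.

The number of pairs of the first kind is $n_{t+1}(j)$. Counting $g_t(v)$ with weight $1/n_t(v)$ over the first kind gives the input of RED if layer $t+1$ is a pooling layer. The same count over the second kind gives the neighboring features if it is a message-passing layer. An unpooling layer needs only values that are already known. In all cases, $g_{t+1}(j)$ is determined. $\square$

Programs have at most $4n^2$ layers. One sequence of $4n^2$ generic soft layers thus replaces the entire ensemble of Theorem 3.5.

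This also yields an upper bound in the WL hierarchy. The subgraph test PSWL of Zhang et al. (2023) colors node pairs. It starts from $\chi(u,v)=([u=v],h_v)$ and refines by

$$\chi'(u,v)=\mathrm{HASH}\big(\chi(u,v),\ \chi(v,v),\ \{\!\{(\chi(u,x),\mathrm{atp}(v,x)):x\in\mathcal V\}\!\}\big),$$

where $\mathrm{atp}$ records equality and adjacency. Zhang et al. (2023) prove that PSWL is strictly less expressive than 3-WL. The next proof adapts the argument for fixed graph matrices of Rattan & Seppelt (2023) and Zhang et al. (2024).

**Proposition 5.4.** *PSWL distinguishes every pair that is separated by soft layers, and hence every pair that is separated by a U-network.*

*Proof.* Let $\chi$ be the stable coloring, computed jointly on two graphs that PSWL does not distinguish. Their multisets of diagonal colors agree. It suffices to show that if $h_v$ is a function of $\chi(v,v)$ common to both graphs, then the same holds after a soft layer.

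Put $\mathbf B=\mathbf I+\mathbf L_w$. By stability, $\chi(u,x)$ determines $h_x$, so $\chi(u,v)$ determines $\{\!\{(\chi(u,x),\mathbf B_{xv}):x\in\mathcal V\}\!\}$. By induction on $k$, it determines $(\mathbf B^k)_{uv}$. The Cayley-Hamilton theorem, applied to the direct sum of the two matrices $\mathbf B$, expresses $\mathbf S$ as the same polynomial in $\mathbf B$ for both graphs. Thus $\chi(j,v)$ determines $(h_v,\mathbf S_{vj})$. Finally, $\chi(j,j)$ determines the multiset of all $\chi(j,v)$, and therefore $h'_j$. $\square$

## 6 Consequences for Existing Pooling Operators

**ClusterPool.** This operator contracts the components of all edges whose score exceeds a threshold (Snelleman et al., 2024). It fits Definition 2.2, because its weighted reduce step can be prepared by one message-passing layer. The lower bounds of Theorems 3.2 and 4.3 and the upper bound of Proposition 5.4 apply to it for every choice of scores and thresholds.

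**XP and EdgePool.** XP contracts one edge of maximal score (Lachi et al., 2025), and EdgePool contracts a greedy matching (Diehl, 2019). Both break ties arbitrarily, so they are not permutation invariant and our theorems do not cover them. The invariant version of XP, which contracts all edges of maximal score, is covered: after one message-passing layer, the maximal score can be read from $\mathcal H$.

**Evaluation on BREC.** The BREC protocol (Wang & Zhang, 2024), which Lachi et al. (2025) use, fits parameters to each pair separately. For MPNNs, this is harmless in principle, since one model can achieve all the separations at once. For edge-based pooling, the two notions come apart. On a benchmark made of the pairs in Theorem 3.2, ideal training on each pair separately solves every pair, while any single model solves at most one. We make no claim that BREC itself contains such conflicts.

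## 7 Conclusion

Edge-based pooling increases expressivity in mutually exclusive ways. Collecting all its gains on $n$-node graphs takes $2^{\Theta(n\log n)}$ networks, and recognizing the pairs it can separate is NP-complete, although the whole class lies strictly below 3-WL. Generic soft contraction restores the existence of a single sufficient model.

Our lower bounds are worst-case statements about invariant selection with disjoint supernodes. The soft operator assumes exact arithmetic, inverts a matrix, and keeps all nodes, so it does not share the efficiency of hard pooling. For U-networks, we do not know whether the lower bound of $2^{\Omega(\sqrt n)}$ pooling layers is tight.
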